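# Tight Size Bounds for Deterministic Decentralized Abstractions of Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a deterministic decentralized abstraction can be for agents in $\mathbb R^n$ that run the linear consensus protocol with additive inputs of small magnitude $v$. The models considered are time-invariant, and their cells are small compared with a fixed cube. They provide a transition from every cell configuration in that cube, using the cells of agents at most $m$ hops away. Suppose that some agent is influenced from more than $m$ hops away. For partitions into convex cells, the largest time step is then of order $v^{1/m}$. The least number of cells per agent is of order $v^{-1-n/m}$ if every agent is reachable from a leader, and $v^{-n-n/m}$ otherwise. On strongly connected graphs, the latter bound holds for arbitrary, even overlapping, cells. For $m=1$, the $v^{-2n}$ cells used by Boskos and Dimarogonas are therefore optimal in order for such networks without leaders. For leader-driven networks, a partition into staggered thin boxes reduces this number to the optimal order $v^{-n-1}$.

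## 1 Introduction

Finite abstractions turn planning for a continuous control system into a search on a graph, whose cost is governed by the number of discrete states. General constructions are based on simulation and feedback refinement relations [4], [5]. For networks, small-gain conditions allow each component to be abstracted separately [6].

Boskos and Dimarogonas [1], [2] follow a different approach, which needs no stability assumption. Each agent spends an additive input, of magnitude at most $v$, to cancel the uncertain part of its coupling. A discretization is *well posed* if the agent can thereby reach a single cell, determined by its own cell and those of its neighbors. The sufficient conditions of [1] ask for a time step of order $v$ and cells of diameter of order $v^2$, so each agent has on the order of $v^{-2n}$ states. In [3], the same authors obtain coarser models from the cells of all agents within $m$ hops. These conditions are tied to particular controllers, and they leave open whether other controllers or other cells could do much better.

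The choice of cells is known to matter. Grid aspect ratios are optimized in [7], and non-uniform overlapping cells are used in [8]. Lower bounds are scarce. The closest that we know are the rate-distortion bounds of [9], which relate the size of an abstraction of an autonomous system to its accuracy and involve neither inputs nor a network. We know of no earlier lower bound for the models of [1]–[3].

We settle the question for the linear consensus protocol on every directed graph. As in [1], the models are time-invariant and nonblocking on a whole region. The input bound and the cell diameters are assumed small compared with that region. The contributions are the following, with rates stated for graphs in which some agent is influenced from beyond $m$ hops.

1) On a strongly connected graph, at least order $v^{-n(1+1/m)}$ cells are needed, for any cells and any controllers. Thus the exponent $2n$ of [1] is optimal. On regular graphs, for short steps and equal dynamics bounds, the time step of [1] is also within a factor of two of the largest one that its definition permits.

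2) If every agent is reachable from a leader, a partition into order $v^{-1-n/m}$ boxes suffices, and no convex partition does better. For $m=1$, this lowers the exponent from $2n$ to $n+1$.

3) On long rings, the bounds are uniform in $m$ and in the number of agents. The size $O(v^{-n})$ available with global information is first attained at $(1+o(1))\log(1/v)/\log\log(1/v)$ hops.

A volume count does not give these lower bounds, since the boxes in 2) show that cells can stay long as $v\to0$. We use instead a potential built from the bounding boxes of the cells. This idea comes from Wang's lower bound for deterministic approximate counting [10], which builds on [11]. The additional difficulty here is that every agent contracts toward its neighbors, so that the potential can be controlled only on average over the network.

## 2 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $B(r)$ for the closed ball of radius $r$ about the origin, $\mathrm{sat}_r$ for the projection onto $B(r)$, and $Q(r):=[-r,r]^n$. Sums of sets are Minkowski sums. For a function $W$, let $\nabla_zW(p):=W(p+z)-W(p)$.

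Agent $i\in\{1,\dots,N\}$ has a set $\mathcal N_i\not\ni i$ of $N_i\le\Delta$ neighbors. The graph $\mathcal G$ has an edge $(j,i)$ for each $j\in\mathcal N_i$, and $\mathrm{dist}(j,i)$ is the length of a shortest directed path from $j$ to $i$. An agent is a *leader* if $N_i=0$ and a *follower* otherwise. The graph is *leader-driven* if every agent is reachable from some leader.

Let $\mathcal L$ be the Laplacian, $(\mathcal Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$. For a time step $h\in(0,\tau]$ and an integer $m\ge1$, put
$$P:=e^{-h\mathcal L},\qquad a:=e^{-\Delta\tau},\qquad \theta_i:=1-P_{ii},\qquad \eta_i:=\sum_{j:\,\mathrm{dist}(j,i)>m}P_{ij}.$$
The agents in the last sum are *hidden* from $i$. Let $\mathcal H_m$ be the set of agents $i$ such that $\mathrm{dist}(j,i)=m+1$ for some $j$.

The matrix $P$ is stochastic. Expanding $P=e^{-\Delta h}e^{h(\Delta I-\mathcal L)}$ into a series of nonnegative matrices gives $P_{ij}\ge e^{-\Delta h}h^k/k!$ when $\mathrm{dist}(j,i)=k$. Hence every follower satisfies
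$$1-\theta_i\ge e^{-\Delta h}\ge a,\qquad ah\le\theta_i\le\Delta h,\qquad \eta_i\ge \frac{a\,h^{m+1}}{(m+1)!}\ \text{ if } i\in\mathcal H_m. \tag{1}$$

If $\mathcal G$ is strongly connected, $\pi$ is the positive probability vector with $\pi^\top\mathcal L=0$, and $\langle y_i\rangle:=\sum_i\pi_iy_i$. Then $\pi^\top P=\pi^\top$. For undirected graphs, $\pi$ is uniform.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n,\Delta,\tau$.

## 3 Problem Formulation

We consider the system
$$\dot x_i=f_i(x)+v_i,\qquad f_i(x):=\sum_{j\in\mathcal N_i}(x_j-x_i),\qquad x_i\in\mathbb R^n, \tag{2}$$
with measurable inputs satisfying $|v_i(t)|\le v$, where $v>0$. We fix a workspace $Q(R)$, a bound $\tau$ on the time step, and a bound $d$ on the cell diameters. Throughout, $b:=R/8$.

**Definition 1 ($m$-Hop Models).** An *$m$-hop model* consists of a step $h\in(0,\tau]$ and, for each agent, a finite family $\mathcal S_i$ of cells and a successor map $\sigma_i$. The cells in $\mathcal S_i$ are nonempty subsets of $\mathbb R^n$ of diameter at most $d$, and they cover $Q(R)$. A cell is *active* if it is contained in $Q(R)$. For each configuration $\mathbf S=(S_1,\dots,S_N)$ of active cells, the successors $\sigma_i(\mathbf S)\in\mathcal S_i$ satisfy:

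(i) $\sigma_i(\mathbf S)$ does not depend on the cells of the agents hidden from $i$;

(ii) for each $x(0)\in\prod_jS_j$, some admissible input yields $x_i(h)\in\sigma_i(\mathbf S)$ for all $i$.

The *size* of the model is $\max_i\#\mathcal S_i$. The model is *convex* if the cells of each agent are convex and pairwise disjoint.

This definition asks for little, which strengthens the lower bounds. One transition per configuration is enough, and it may be executed by a centralized controller.

For comparison, we recall the definition in [1]. There, each agent partitions a set $\mathcal R_i([0,T])=\mathcal R_i([0,T-h])+B((M(i)+v)h)$, where $M(i)$ bounds its coupling term along trajectories. Consider any cells $S_j\subset\mathcal R_j([0,T-h])$ for $i$ and its neighbors. Well-posedness requires a cell $S'$ and a locally Lipschitz feedback, bounded by $v$, which steers
$$\dot x_i=\mathrm{sat}_{M(i)}\Big(\sum_{j\in\mathcal N_i}(\xi_j-x_i)\Big)+v_i \tag{3}$$
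from each point of $S_i$ into $S'$ at time $h$. The feedback may depend on the initial point. It must succeed for all continuous disturbances $\xi_j(t)\in S_j+B((M(j)+v)t)$.

The next lemma, proved in the Appendix, shows that our lower bounds apply to [1] whenever the agents' domains share a cube. By translation invariance, the center of the cube is immaterial.

**Lemma 1 (Well-Posed Discretizations Are Models).** Suppose that
$$Q(R)\subset\mathcal R_i([0,T-h]),\qquad M(i)\ge2\Delta(\sqrt nR+v\tau)\qquad\text{for all } i. \tag{4}$$
Then every finite well-posed discretization of (2) with cells of diameter at most $d$ gives a 1-hop model with the same cells and step.

**Problem Formulation.** *Given $\mathcal G$, $m$, $d$ and a small input bound $v$, find up to constant factors the largest time step and the least size of an $m$-hop model.*

To state the answer, define
$$h_m:=\begin{cases}\min\{\tau,\ m(v/R)^{1/m}\},&\mathcal H_m\ne\emptyset,\\ \tau,&\mathcal H_m=\emptyset.\end{cases}$$

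**Theorem 1 (Optimal Step and Size).** Let $\mathcal G$ have at least one edge. There are $c,C>0$, depending only on $\mathcal G,n,\tau$, such that the following holds for all $m\ge1$ and $Cv\le d\le cR$. Up to factors in $[c,C]$, the supremum of the time steps of convex $m$-hop models is $h_m$, and their least size is
$$\frac{R}{vh_m}\Big(\frac{R}{d\,h_m}\Big)^{n-1}\quad\text{if $\mathcal G$ is leader-driven},\qquad\qquad\Big(\frac{R}{vh_m}\Big)^{n}\quad\text{otherwise}.$$
If $\mathcal G$ is strongly connected, the same holds for the class of all $m$-hop models.

The proof is assembled in Section 6.

## 4 Necessary Conditions on the Discretization

The matrices $e^{-t\mathcal L}$ are stochastic, so the inputs displace $x_i(h)$ by at most $vh$. Thus every configuration of active cells satisfies
$$\sum_jP_{ij}S_j\subset\sigma_i(\mathbf S)+B(vh). \tag{5}$$

### 4.1 Strongly Connected Networks

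For a cell $S$, let $\prod_k[\alpha_k(S),\beta_k(S)]$ be its bounding box and $o(S)$ the center of that box. The *depth* of $p$ in $S$ is
$$\Phi_S(p):=\sum_{k=1}^n\min\{\beta_k(S)-p_k,\ p_k-\alpha_k(S)\}=\sum_{k=1}^n\frac{\beta_k(S)-\alpha_k(S)}2-\|p-o(S)\|_1 .$$
Put $W_i(p):=\max_{S\in\mathcal S_i}\Phi_S(p)$, and call a maximizer a *deepest cell* of $i$ at $p$.

**Lemma 2 (Depth Inequality).** Let $nd\le b$. On $Q(R)$ we have $0\le W_i\le nd/2$. A deepest cell at $p\in Q(7b)$ lies in $p+Q(nd)$ and is active. For all $p^1,\dots,p^N\in Q(7b)$,
$$W_i\Big(\sum_jP_{ij}p^j\Big)\ge\sum_jP_{ij}W_j(p^j)-nvh. \tag{6}$$

*Proof.* The bounds on $W_i$ follow from the covering property and the diameter bound. For a deepest cell $S$ at $p$, the inequality $\Phi_S(p)\ge0$ gives $\|p-o(S)\|_1\le nd/2$. Hence $S\subset p+Q(nd)\subset Q(R)$.

Let $S_j$ be deepest at $p^j$, and let $S'=\sigma_i(\mathbf S)$. By (5),
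$$\beta_k(S')\ge\sum_jP_{ij}\beta_k(S_j)-vh,\qquad \alpha_k(S')\le\sum_jP_{ij}\alpha_k(S_j)+vh.$$
A minimum of sums is at least the sum of the minima, so (6) follows. ∎

**Theorem 2 (Arbitrary Cells).** Let $\mathcal G$ be strongly connected with $N\ge2$, and let $d,v\le cR$ for a sufficiently small $c$. Every $m$-hop model satisfies:

(i) $\pi(\mathcal H_m)\,h^m\le16a^{-1}(m+1)!\,v/R$;

(ii) $\#\mathcal S_i\ge c\,(R/(vh))^n$ for a set of agents of $\pi$-measure at least $1/2$.

The constants do not depend on $N$ or $m$.

*Proof.* (i) Fix $i$, and place each agent that is not hidden from $i$ in a deepest cell at $0$. Place the hidden agents first in cells containing $(b,\dots,b)$, and then in cells containing $-(b,\dots,b)$. Both configurations give $i$ the same successor. Use (5) with the first configuration to bound its $\beta_k$, and with the second to bound its $\alpha_k$. As in Lemma 2,
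$$W_i(0)\ge\sum_{j\text{ not hidden}}P_{ij}W_j(0)+n(\eta_ib-vh)\ge\sum_jP_{ij}W_j(0)+n\Big(\frac{\eta_ib}2-vh\Big),$$
where we used $W_j(0)\le nb/2$. Averaging with $\pi$ cancels the depths and leaves $\langle\eta_i\rangle\le2vh/b$. Now apply (1).

(ii) We show that $W_i$ is nearly flat on average at the scale $vh$. Since $W_i$ can be increased at unit rate away from the centers $o(S)$, the centers must be dense at that scale. Write
$$\|F\|_r:=R^{-n}\int_{Q(r)}|F|,\qquad\varepsilon(z):=v+d|z|^2/R^2 .$$

*Step 1: inequality (6) is nearly an equality.* For $p\in Q(5b)$ and $|z|\le2b$, define
$$E_i(p,z):=W_i(p+\theta_iz)-(1-\theta_i)W_i(p)-\sum_{j\ne i}P_{ij}W_j(p+z)+nvh .$$
By (6), $E_i\ge0$. Choose a smooth function $\phi:\mathbb R^n\to[0,1]$ that equals $1$ on $Q(4b)$, is supported in $Q(5b)$, and has Hessian norm at most $C/R^2$. Since $\sum_{i\ne j}\pi_iP_{ij}=\pi_j\theta_j$, a change of variables gives
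$$\Big\langle\int\phi(p)E_i(p,z)\,dp\Big\rangle=\Big\langle\int W_i(p)\big[\phi(p-\theta_iz)-(1-\theta_i)\phi(p)-\theta_i\phi(p-z)\big]dp\Big\rangle+nvh\int\phi .$$
The square bracket is the error of a linear interpolation of $\phi$. It is at most $C\theta_i|z|^2/R^2$ in absolute value, and it vanishes outside $Q(7b)$. Using $0\le W_i\le nd/2$ and (1), we obtain
$$\langle\|E_i(\cdot,z)\|_{4b}\rangle\le Ch\,\varepsilon(z),\qquad|z|\le2b. \tag{7}$$

*Step 2: elimination of the other agents.* Let
$$A_i(p,z):=W_i(p+\theta_iz)-(1-\theta_i)W_i(p)-\theta_iW_i(p+z).$$
Then $A_i(p,z)=E_i(p,z)-E_i(p+z,0)$ for $p\in Q(2b)$. By (7),
$$\langle\|A_i(\cdot,z)\|_{2b}\rangle\le Ch\,\varepsilon(z),\qquad|z|\le2b. \tag{8}$$
Direct expansion verifies the identity
$$\theta_i(1-\theta_i)\nabla_z^2W_i(p)=A_i(p+\theta_iz,z)+(1-\theta_i)A_i(p,z)+\theta_iA_i(p+z,z)-A_i(p,2z).$$
Since $\theta_i(1-\theta_i)\ge a^2h$, it follows that
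$$\langle\|\nabla_z^2W_i\|_b\rangle\le C\varepsilon(z),\qquad|z|\le b. \tag{9}$$

*Step 3: first differences.* We use the dyadic argument behind Marchaud's inequality [12]. For $0<|z|\le b$, choose the integer $J\ge0$ with $b/2<2^J|z|\le b$. Iterating $\nabla_z=\frac12\nabla_{2z}-\frac12\nabla_z^2$ gives
$$\nabla_z=2^{-J}\nabla_{2^Jz}-\sum_{k=0}^{J-1}2^{-k-1}\nabla^2_{2^kz}.$$
On $Q(b)$ we have $|\nabla_{2^Jz}W_i|\le nd/2$. Together with (9), this yields
$$\langle\|\nabla_zW_i\|_b\rangle\le C2^{-J}d+C\sum_{k<J}\Big(2^{-k}v+\frac{2^kd|z|^2}{R^2}\Big)\le C\Big(v+\frac{d|z|}R\Big).$$
Finally, $\nabla_{\theta_iz}W_i=\theta_i\nabla_zW_i+A_i(\cdot,z)$. Hence (8) and (1) imply
$$\big\langle\theta_i^{-1}\|\nabla_{\theta_iz}W_i\|_b\big\rangle\le C\big(v+d|z|/R\big). \tag{10}$$

*Step 4: counting.* Let $0<s\le b$. Let $Y_i$ be the volume fraction of points $p\in Q(b)$ such that $\|p-o(S)\|_\infty\ge\theta_is$ for all $S\in\mathcal S_i$. At such a point, take a deepest cell $S$. Some coordinate of $p$ can be moved by $\theta_is$ toward that of $o(S)$ without passing it, and this increases $\Phi_S$ by $\theta_is$. Thus $\nabla_{\theta_isu}W_i(p)\ge\theta_is$ for one of the $2n$ signed coordinate vectors $u$. Summing (10) over $z=su$ gives
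$$\langle Y_i\rangle\le C_1(v/s+d/R),$$
where $C_1$ depends only on $n,\Delta,\tau$.

Take $s=8C_1v$. For small $c$, we have $s\le b$ and $\langle Y_i\rangle\le1/4$. By Markov's inequality, the agents with $Y_i\le1/2$ have $\pi$-measure at least $1/2$. For each of them, cubes of side $2\theta_is$ about the centers cover half of $Q(b)$. Therefore $\#\mathcal S_i\,(2\Delta hs)^n\ge(2b)^n/2$, which proves (ii). ∎

For the definition in [1], the same averaging bounds the time step explicitly. The proof is in the Appendix.

**Proposition 1 (Time Step Within a Factor of Two).** Let $\mathcal G$ be strongly connected, with $N_i=\Delta\ge1$ and $M(i)=M_0\ge v$ for all $i$. Assume (4), $nd\le b$ and $\Delta\tau\le1/8$. Every finite well-posed discretization of (2) with cells of diameter at most $d$ and step $h\le\tau$ satisfies
$$h\le\frac{2v}{\Delta(M_0+v)} .$$

The sufficient condition of [1], with planning parameter $\lambda(i)=0$, reads $h<v/(\Delta(M_0+v))$ in this setting.

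### 4.2 Convex Cells in Arbitrary Networks

The averaging argument says nothing about leader-driven networks, where every stationary vector is supported on the leaders. For convex partitions, we can argue with a single follower instead. The extremal cell below is chosen by a penalization in the spirit of Ekeland's principle [13].

**Theorem 3 (Convex Cells).** Let $\mathcal G$ be arbitrary, and let $d,v\le cR$ for a sufficiently small $c$. In a convex $m$-hop model, every follower $i$ satisfies
$$\eta_i\le\frac{vh}{b},\qquad\qquad\#\mathcal S_i\ge\frac{c\,R^n}{h^n\,v\,(d+v)^{n-1}} .$$

*Proof.* Write $\theta:=\theta_i$, $r:=vh/\theta\le v/a$, and $D:=d+2r$. We take $c$ so small that
$$D<\frac{a^3b}{2n\Delta}. \tag{11}$$
For $S\in\mathcal S_i$, let $\tilde S:=\overline S+B(r)$. This is a convex body of diameter at most $D$. Denote its centroid by $g(S)$.

Fix $p\in Q(b)$. Among the cells with $p\in\tilde S$, all of which are active, choose $S$ to maximize
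$$\Psi(S):=\log\mathrm{vol}(\tilde S)-\frac{|g(S)-p|}{2D}.$$
For each $y\in Q(2b)$, place every other agent in some cell containing $y$, and let $\sigma(y)$ be the resulting successor of $S$. Since $vh=\theta r$, inclusion (5) gives
$$(1-\theta)\tilde S+\theta y\subset\widetilde{\sigma(y)}. \tag{12}$$

*Step 1: a successor has its centroid close to $p$.* Let $t\in[0,1]$ be maximal subject to $\lambda:=(1-\theta)t|g(S)-p|\le\theta b$. Set
$$y:=p-\frac{(1-\theta)t}{\theta}\,(g(S)-p)\in Q(2b),\qquad K:=(1-\theta)\tilde S+\theta y,\qquad S':=\sigma(y).$$
The point $p+t(g(S)-p)$ lies in $\tilde S$, so $p\in K\subset\tilde S'$. Hence $\Psi(S')\le\Psi(S)$. The centroid of $K$ is $g_K=p+(1-\theta)(1-t)(g(S)-p)$, and so $|g_K-p|\le|g(S)-p|-\lambda$.

Let $\delta:=\log(\mathrm{vol}(\tilde S')/\mathrm{vol}(K))\ge0$. Then $g(S')=e^{-\delta}g_K+(1-e^{-\delta})g''$ for some $g''\in\tilde S'$. Consequently,
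$$g_K-g(S')\in\delta\,(\tilde S'-\tilde S'), \tag{13}$$
and in particular $|g_K-g(S')|\le\delta D$. Therefore
$$0\ge\Psi(S')-\Psi(S)\ge n\log(1-\theta)+\frac\delta2+\frac\lambda{2D}.$$
By (1), this gives $\delta+\lambda/D\le2n\Delta h$. If $t<1$, then $\lambda=\theta b\ge ahb$, which contradicts (11). So $t=1$ and $g_K=p$, and (13) yields
$$\delta\le2n\Delta h,\qquad p\in g(S')+2n\Delta h\,(\tilde S'-\tilde S'). \tag{14}$$

*Step 2: the map $\sigma$ is not constant.* Suppose that it is. Since $Q(2b)\supset(2b/D)(\tilde S-p)$, inclusion (12) shows that $\tilde S'$ contains a translate of $(1-\theta+2\theta b/D)\tilde S$. By (1) and (11),
$$e^{\delta/n}\ge1+2ahb/D>1+2\Delta h/a^2\ge e^{2\Delta h}.$$
This contradicts (14).

*Step 3: the cell $S$ is thin.* The cube $Q(2b)$ is connected and $\sigma$ takes finitely many values. Hence some point $y^*$ lies in the closures of two level sets of $\sigma$, with values $U\ne V$. The hidden agents can be moved to any point of $Q(b)$ without changing the successor. Passing to the limit in (5), we obtain
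$$(1-\theta)S+(\theta-\eta_i)y^*+\eta_iQ(b)\subset(\overline U+B(vh))\cap(\overline V+B(vh)).$$
The disjoint convex sets $U$ and $V$ are weakly separated by a hyperplane, with unit normal $u$. So the right-hand side has width at most $2vh$ in direction $u$. Widths add under Minkowski sums, whence
$$(1-\theta)\,\mathrm{width}_u(S)+2b\eta_i\le2vh .$$
This proves the bound on $\eta_i$. It also gives $\mathrm{width}_u(\tilde S)\le Cv$, and thus
$$\mathrm{vol}(\tilde S')\le e^\delta\,\mathrm{vol}(\tilde S)\le CvD^{n-1}. \tag{15}$$

*Step 4: counting.* Since $p$ was arbitrary, the sets in (14), taken over the cells $S'$ that satisfy (15), cover $Q(b)$. The Rogers–Shephard inequality [14] states that $\mathrm{vol}(X-X)\le\binom{2n}{n}\mathrm{vol}(X)$ for every convex body $X\subset\mathbb R^n$. Each covering set therefore has volume at most $Ch^nvD^{n-1}$. As $D\le C(d+v)$, the theorem follows. ∎

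## 5 Discretizations That Attain the Bounds

### 5.1 Transition Control Design

We use the feedback law of [1] with a reference trajectory computed from $m$ hops. The fact that such information reduces the prediction error to order $h^m$ is due to [3]. We rederive it with Picard iterates to obtain constants uniform in $m$, and claim no novelty for the resulting uniform grids.

Put
$$L:=2\Delta,\qquad M:=2\Delta\sqrt nR,\qquad\omega:=\frac{v}{2(2+L\tau)}.$$
Then $|f_i(x)-f_i(x')|\le L\max_{j\in\mathcal N_i\cup\{i\}}|x_j-x'_j|$, and $|f_i|\le M$ on $Q(R)^N$. Given reference points $\bar x_i\in Q(R)$, define
$$\chi^0_i(t):=\bar x_i,\qquad\chi_i^{k}(t):=\bar x_i+\int_0^tf_i(\chi^{k-1}(s))\,ds .$$
By induction, $\chi_i^k$ depends only on the $\bar x_j$ with $\mathrm{dist}(j,i)\le k$, and
$$|\chi_i^k(t)-\chi_i^{k-1}(t)|\le ML^{k-1}t^k/k!. \tag{16}$$

**Lemma 3 (Exact Steering).** Suppose that $h\le\tau$ and
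$$(M+v)(Lh)^m/m!\le v/2. \tag{17}$$
Let $|x_i(0)-\bar x_i|\le\omega h$ and $|w_i|\le\omega$ for all $i$. Then the feedback laws $v_i=\mathrm{sat}_v(k_i)$, where
$$k_i:=f_i(\chi^{m-1}(t))-f_i(x)+\frac{\bar x_i-x_i(0)}h+w_i,$$
yield $x_i(h)=\chi_i^m(h)+hw_i$ for all $i$.

*Proof.* Without saturation, the solution is
$$x_i(t)=\chi_i^m(t)+(1-t/h)(x_i(0)-\bar x_i)+tw_i .$$
It satisfies $|x_i-\chi_i^m|\le\omega h$ on $[0,h]$. By (16) and (17), $|k_i|\le v/2+L\omega h+2\omega\le v$ along it. So it is also the unique solution with saturation. ∎

System (2) decouples by coordinates, so Lemma 3 also applies to a single coordinate.

### 5.2 Uniform Grids and Staggered Boxes

In a leader-driven network, boxes of suitable widths shrink slightly under the free dynamics. This is the mechanism behind small-gain constructions such as [6]. In a partition, however, a shrunken box may still straddle a cell boundary. We therefore slice space into thin layers and shift the grid differently in each layer. The input acts only across the layers, and selects one in which the box fits inside a cell.

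**Theorem 4 (Constructions).** Let $v\le cR$ and $0<h\le c\,h_m$ for a sufficiently small $c$.

(i) If $d\ge v\tau$, there is an $m$-hop model with step $h$ whose cells are disjoint cubes, of size at most $C(R/(vh))^n$.

(ii) Let $\mathcal G$ be leader-driven. There is $C'$, depending only on $\mathcal G,n,\tau$, such that for $C'v\le d\le R$ there is an $m$-hop model with step $h$ whose cells are disjoint boxes, of size at most
$$C'\,\frac R{vh}\Big(\frac R{dh}\Big)^{n-1}.$$

*Proof.* If $\mathcal H_m\ne\emptyset$, then $m!\ge(m/e)^m$ gives $(Lh)^m/m!\le(ecL)^mv/R$. Hence (17) holds for small $c$. If $\mathcal H_m=\emptyset$, increasing $m$ does not change which agents are hidden, so we increase it until (17) holds.

In both parts we partition $\mathbb R^n$ and retain the cells that meet $Q(2R)$. These include all successors, because trajectories from $Q(R)^N$ stay in $Q(R+v\tau)^N$ up to time $\tau$. The reference points are the centers of the cells.

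(i) Use half-open cubes of side $2\omega h/\sqrt n$. Apply Lemma 3 with $w_i=0$, and let the successor be the cube containing $\chi_i^m(h)$.

(ii) For $n=1$ this is (i), so let $n\ge2$. Call the first $n-1$ coordinates horizontal and the last one vertical.

Let $\mathbf 1_F$ be the indicator vector of the followers. The Markov chain with generator $-\mathcal L$ is absorbed at a leader in finite expected time. Let $\zeta_i$ be one plus this expected time from state $i$. Then $\mathcal L\zeta=\mathbf 1_F$ and $1\le\zeta_i\le Z:=\max_j\zeta_j$. Set
$$\kappa:=\frac d{2\sqrt nZ},\qquad r_i:=\kappa\zeta_i,\qquad q:=\Big\lfloor\frac{2Z}{ah}\Big\rfloor+1,\qquad\rho:=\frac{\omega h}{q^{n-1}} .$$
For large $C'$, we have $v\le\kappa$ and $\rho\le d/\sqrt n$.

*Cells.* Let $(\nu_k)_{k\in\mathbb Z}$ enumerate $\{0,\dots,q-1\}^{n-1}$ with period $q^{n-1}$. The cells of agent $i$ are
$$\big(y+[-r_i,r_i)^{n-1}\big)\times[k\rho,(k+1)\rho),\qquad k\in\mathbb Z,\quad y\in2r_i\big(\mathbb Z^{n-1}+\nu_k/q\big).$$
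They partition $\mathbb R^n$ and have diameter at most $d$. At most $(4R/\rho+2)(2R/r_i+2)^{n-1}$ of them meet $Q(2R)$, which gives the stated size. Among any $q^{n-1}$ consecutive layers, each point of the lattice $\Lambda_i:=(2r_i/q)\mathbb Z^{n-1}$ is the horizontal center of some cell.

*Horizontal motion.* Apply no horizontal input. Let $y_i'\in\Lambda_i$ be nearest, in the maximum norm, to the horizontal part of $\chi_i^m(h)$. We claim that the horizontal part of $x_i(h)$ lies in $y_i'+[-r_i,r_i)^{n-1}$. For a leader this is clear, since it does not move horizontally and $y_i'$ is its current horizontal center.

For the followers, fix a horizontal coordinate and a sign. Let $\psi\in\mathbb R^N$ collect this coordinate of $\pm(x_i-\chi_i^m)$ over all agents. Then
$$\dot\psi=-\mathcal L\psi+\gamma,\qquad\psi(0)\le r,$$
where $\gamma_i$ is the same coordinate of $\pm(f_i(\chi^m)-f_i(\chi^{m-1}))$. By (16) and (17), $\gamma\le(v/2)\mathbf 1_F$. Since $\mathcal Lr=\kappa\mathbf 1_F$ and $v\le\kappa$,
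$$\frac{\mathrm d}{\mathrm dt}(\psi-r)\le-\mathcal L(\psi-r)-\frac\kappa2\mathbf 1_F .$$
For $t\le\tau$, the matrices $e^{-t\mathcal L}$ are nonnegative with diagonal entries at least $a$. Hence every follower satisfies
$$\psi_i(h)\le r_i-\kappa ah/2. \tag{18}$$
Rounding to $\Lambda_i$ costs at most $r_i/q<\kappa ah/2$ in each coordinate. This proves the claim.

*Vertical motion.* The initial vertical offset from the reference point is at most $\rho/2\le\omega h$. By Lemma 3, each agent can reach any prescribed height within $\omega h$ of the height of $\chi_i^m(h)$. This interval contains $q^{n-1}$ consecutive complete layers, and one of them has a cell with horizontal center $y_i'$. Take that cell as the successor and steer to its middle height. The choice depends only on $\chi_i^m(h)$, and hence only on cells within $m$ hops. ∎

For $m=1$, these models also meet the stronger requirement of [1] when the saturation in (3) is inactive. The proof is in the Appendix.

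**Proposition 2 (Well-Posedness).** Suppose that $|f_i|\le M(i)$ on $\prod_j\mathcal R_j([0,T])$ for all $i$. Choose $R$ so large that $\mathcal R_i([0,T])\subset Q(R/2)$ and $M(i)\le M$ for all $i$, and let $d\le R/2$. For $m=1$, the cells of either model in Theorem 4, intersected with $\mathcal R_i([0,T])$, form a well-posed discretization.

**Remark 1.** The first hypothesis can be arranged whenever $2\Delta\tau<1$. In the notation of [1], take all sets $\mathcal R_i([0,T-\tau])$ equal to one ball $B(R_1)$, and all $M(i)$ equal to some $M_0\ge2\Delta(R_1+(M_0+v)\tau)$. Theorem 4 allows every sufficiently small step, so $T/h$ can also be made an integer.

**Remark 2.** The staggered boxes describe positions to the prescribed resolution $d$ and use the input in one direction only. Unlike the finer grids of [1], they do not offer a choice of successors in every direction.

## 6 Optimality and Examples

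*Proof of Theorem 1.* Theorem 4, with $h=c\,h_m$, gives convex models with the stated steps and sizes.

Conversely, suppose that $\mathcal H_m\neq\emptyset$. Theorem 3 and (1) give $h^m\le C(m+1)!\,v/R$ for every convex model. Since $(m+1)!\le(2m)^m$ and $h\le\tau$, we get $h\le Ch_m$. This bound is trivial if $\mathcal H_m=\emptyset$. The size bound for leader-driven graphs now follows from Theorem 3.

If $\mathcal G$ is not leader-driven, it has a strongly connected component with at least two agents and no incoming edges. Fixing the cells of all other agents turns the model into a model of this component. Theorem 2(ii) then gives the size bound.

If $\mathcal G$ is strongly connected, Theorem 2(i) gives $h\le Ch_m$ without convexity, with $C$ depending on $\mathcal G$. Theorem 2(ii) applies as before. ∎

**Corollary 1 (Required Information Radius).** Consider an undirected ring with $N\ge2m+2$ agents. Let $v\le cR$ and $v\tau\le d\le cR$ for a sufficiently small $c$. The least size of an $m$-hop model is $(R/(vh_m))^n$, up to factors that depend only on $n$ and $\tau$. For each sufficiently large constant $A$, the least $m$ for which size $A(R/v)^n$ is attainable on such a ring is
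$$(1+o(1))\,\frac{\log(R/v)}{\log\log(R/v)}\qquad\text{as } v/R\to0 .$$

*Proof.* Here $\Delta=2$ and $\pi(\mathcal H_m)=1$. So Theorems 2 and 4(i) give the first assertion with uniform constants. Consequently, the inequality $m(v/R)^{1/m}\ge c'$ is necessary for size $A(R/v)^n$ with one constant $c'>0$, and sufficient with another. It is equivalent to $m\log(m/c')\ge\log(R/v)$. For every $c'$, the least solution has the stated asymptotics. ∎

As an illustration, take the planar five-agent network of [1], with edges $3\to2\to1$ and $3\to4\to5$. Assume flat terrain and a common input bound, so that the dynamics are (2) and agent 3 is a leader. Consider also the network obtained by adding the edge $2\to3$. For fixed $R$ and fixed small $d$, Theorem 1 gives the following orders for the least size of a convex model.

| Network | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Original | $v^{-3}$ | $v^{-1}$ | $v^{-1}$ |
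| With the edge $2\to3$ | $v^{-4}$ | $v^{-3}$ | $v^{-2}$ |

The conditions of [1] give order $v^{-4}$ for both networks. With one-hop information, this can be improved by a factor of order $1/v$ for the original network. A single feedback edge to the leader makes it optimal.

## 7 Conclusions and Future Work

We determined the optimal time step and size of convex deterministic decentralized models of weakly actuated consensus networks, for every directed graph and every information radius. The information radius determines the time step, and the presence of leaders determines whether long cells help. For strongly connected networks, the bounds hold without any assumption on the shape of the cells.

The lower bounds use the fact that one fixed model serves all configurations in a cube. They do not cover models built along the trajectories from a single initial state, models that change at every step, or nondeterministic models. Those cases remain to be studied, as do nonconvex partitions of leader-driven networks and the corresponding classification for nonlinear protocols.

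## A Appendix

*Proof of Lemma 1.* For each configuration of an agent and its neighbors, fix a successor and a feedback law provided by well-posedness. Definition 1(i) then holds.

Apply these laws to (2), starting from active cells. The inputs are bounded by $v$, so $|x_j(t)|\le\sqrt nR+v\tau$ on $[0,h]$. By (4), $|f_j(x(t))|\le M(j)$, and therefore $x_j(t)\in S_j+B((M(j)+v)t)$. Hence each $x_i$ solves (3) with the admissible disturbances $\xi_j=x_j$, and it ends in its successor cell. ∎

*Proof of Proposition 1.* Let $S_j\subset Q(b)$ be deepest cells at $0$, and let $S'$ be the successor of agent $i$. Choose points $p^j\in S_j$ and a signed coordinate vector $u$. Take $x_i(0)=p^i$ and $\xi_j(t)=p^j+(M_0+v)tu$. Along the solution of (3),
$$|\xi_j-x_i|\le2\sqrt n\,b+4M_0\tau\le\frac{5M_0}{8\Delta},$$
so the saturation is inactive. Define
$$\mu:=\int_0^he^{-\Delta(h-t)}dt,\qquad\mu_1:=\int_0^hte^{-\Delta(h-t)}dt,\qquad\hat P:=I-\mu\mathcal L .$$
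The matrix $\hat P$ is stochastic, and $\pi^\top\hat P=\pi^\top$. The exponential weight is increasing, so $\mu_1\ge\mu h/2$. Solving (3) gives
$$\sum_j\hat P_{ij}p^j+\Delta(M_0+v)\mu_1u\in S'+B(\mu v).$$
This holds with the same $S'$ for all choices of the $p^j$ and $u$. As in Lemma 2,
$$W_i(0)\ge\sum_j\hat P_{ij}W_j(0)+n\big(\Delta(M_0+v)\mu_1-\mu v\big).$$
Averaging with $\pi$ gives $\Delta(M_0+v)\mu_1\le\mu v$. The claim follows from $\mu_1\ge\mu h/2$. ∎

*Proof of Proposition 2.* For a configuration considered in [1], the disturbances and the solution of (3) remain in the sets $\mathcal R_j([0,T])$ up to time $h$. So the saturation in (3) is inactive. Every cell that meets these sets is active. It therefore suffices to show that our controllers reach their successors when the neighbors are replaced by arbitrary continuous $\xi_j(t)\in S_j+B((M+v)t)$. For $m=1$, condition (17) reads $L(M+v)h\le v/2$.

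Consider first the coordinates controlled by Lemma 3. Without input saturation, the trajectory of $i$ does not depend on the disturbances. In these coordinates, both $|x_i-\bar x_i|$ and $|\xi_j-\bar x_j|$ are at most $\omega h+(M+v)h$. Hence $|k_i|\le v/2+L\omega h+2\omega\le v$, and the endpoint is unchanged.

It remains to treat a horizontal coordinate of a follower in the staggered model. In such a coordinate,
$$\frac{\mathrm d}{\mathrm dt}(x_i-\chi_i^1)=-N_i(x_i-\chi_i^1)+\sum_{j\in\mathcal N_i}(\xi_j-\bar x_j)-N_i\,t\,f_i(\bar x).$$
Since $\sum_{j\in\mathcal N_i}r_j=N_ir_i-\kappa$, the signed error $\psi_i$ satisfies
$$\frac{\mathrm d}{\mathrm dt}(\psi_i-r_i)\le-N_i(\psi_i-r_i)-\kappa+L(M+v)h\le-N_i(\psi_i-r_i)-\frac\kappa2 .$$
This implies (18), so the same successor is reached. ∎
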